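\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\si}{\mathrm{si}}

\begin{document}
\sloppy
\title{Synthesis of symmetric noncommutative rational functions from linear combinations and inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that products are not needed to build symmetric rational functions of $n\geq2$ noncommuting variables, and we bound the cost of doing without them. First, over any field, a function is symmetric under reversal if and only if it is the Schur complement of a symmetric linear pencil, if and only if it can be computed by linear combinations and inverses alone. The graph of the pencil can then be chosen to be a tree. Second, a symmetric pencil of size $m$ requires only $O(m^3+nm^2)$ such operations. In characteristic other than two, all products can be removed from any arithmetic program for a symmetric function at the cost of an absolute constant factor. Third, over the reals, new poles at positive definite matrices can be avoided if $n\leq3$ (with no bound on the cost), and for every $n$ at linear cost if the matrices have size at least three and two fixed auxiliary matrices are allowed. For $n\geq4$ and no auxiliary matrices, we determine the positive definite tuples at which new poles can always be avoided. The passage from a pencil to sums and inverses, without the bounds, can also be deduced from Zelmanov's structure theory of Jordan algebras. Our proof is direct and rests on one polynomial of degree five.
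\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a field $\FF$ and noncommuting indeterminates $z=(z_1,\ldots,z_n)$, where $n\geq 2$. We write $\FF\langle z\rangle$ for the free algebra and $\D$ for its universal skew field of fractions, whose elements are the noncommutative rational functions \cite{Coh06}. Reversal of products defines an $\FF$-linear involution $*$ of $\D$ that fixes each $z_i$. In any ring with involution, we call $a$ symmetric if $a^*=a$, and we put
\[
T(a)=a+a^*,\qquad a\circ b=ab+ba,\qquad [a,b]=ab-ba.
\]
We compare two ways of presenting a function.

\begin{Def}
A \textbf{symmetric Bessmertny\u{\i} realization (SBR)} of $r\in\D$ of size $m$ is a pencil $A=A_0+z_1A_1+\cdots+z_nA_n$, with symmetric $A_i\in\FF^{m\times m}$, such that
\[
r=A/A_{22}=A_{11}-A_{12}A_{22}^{-1}A_{21}.
\]
Here $A_{11}$ is $1\times1$, and the possibly empty block $A_{22}$ is invertible over $\D$. It is a \textbf{tree realization} if $A$ is the sum of a diagonal pencil and the adjacency matrix of a tree.
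\end{Def}

\begin{Def}
A \textbf{program} is a finite list of steps, each of the form
\[
\lambda a+\mu b\quad(\lambda,\mu\in\FF),\qquad ab,\qquad\text{or}\qquad a^{-1},
\]
where each argument is $1$, an input, or the result of an earlier step. Its \textbf{length} is the number of steps. It is \textbf{defined} at given values of the inputs if all the inverses exist. Unless stated otherwise, the inputs are $z_1,\ldots,z_n\in\D$. A \textbf{sum-inverse program} has no steps $ab$. A \textbf{formula} is a program that uses the result of each step at most once.
\end{Def}

Let $L(r)$ and $\Phi(r)$ be the least lengths of a program and of a formula for $r$. Let $L_{\si}(r)\geq L(r)$ and $\Phi_{\si}(r)\geq\Phi(r)$ be the corresponding numbers when products are forbidden. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every field $\FF$, every $n\geq2$, and every $r\in\D$.
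\begin{itemize}
\item[(a)] These are equivalent: {\upshape(i)} $r^*=r$; {\upshape(ii)} $r$ has an SBR; {\upshape(iii)} $r$ has a sum-inverse program; {\upshape(iv)} $r$ has a tree realization.
\item[(b)] If $r$ has an SBR of size $m$, then $L_{\si}(r)\leq C(m^3+nm^2)$.
\item[(c)] If $\chr\FF\neq2$ and $r^*=r$, then
\[
L_{\si}(r)\leq C\,L(r),\qquad \Phi_{\si}(r)\leq(\Phi(r)+2)^C.
\]
\item[(d)] Whether or not $r$ is symmetric, it has a sum-inverse program of length at most $C\,L(r)$ with the inputs $z_1,\ldots,z_n$ and $z_1z_2$.
\end{itemize}
\end{theorem}

An identity in $\D$ remains true at every tuple of matrices where both sides are defined, but a new program may have new poles. The second theorem concerns their removal. For $\FF=\RR$, we call a program \emph{positive} at a tuple of matrices if every quantity that it inverts is positive definite there. All positive definite matrices below are real and symmetric.

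\begin{theorem}\label{thm:positive}
Let $\FF=\RR$. In {\upshape(a)} and {\upshape(b)}, let $r=r^*$ have a program of length $s$ that is defined on a nonempty set $\Omega$ of $n$-tuples of positive definite matrices, whose size may vary from tuple to tuple.
\begin{itemize}
\item[(a)] If $n\leq3$, then $r$ has a sum-inverse program that is positive on $\Omega$.
\item[(b)] There are positive definite $k\times k$ matrices $x_k,y_k$ $(k\geq3)$, depending only on $k$, and an absolute constant $C$ with the following property. The function $r$ has a sum-inverse program in $z$ and two further indeterminates, of length at most $Cs$, that is positive at $(X,x_k,y_k)$ for every $k\geq 3$ and every $X\in\Omega$ of size $k$.
\item[(c)] Let $n\geq4$, and let $X$ be a tuple of positive definite matrices. Then every symmetric function with a program defined at $X$ has a sum-inverse program defined at $X$ if and only if the unital Jordan algebra generated by $X$ has no simple summand of rank one or two. In that case the length grows by at most a factor depending on $X$.
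\end{itemize}
\end{theorem}

Suppose, for instance, that $r$ has an SBR with positive semidefinite coefficients and with $A_{22}(1,\ldots,1)$ positive definite. Gaussian elimination is then a program of length $O(m^3+nm^2)$ that is defined at all positive definite tuples, so (a) and (b) apply with $\Omega$ the set of all such tuples.

Three examples indicate the content and the limits of these statements. The last two are verified in Sec.~\ref{sec:examples}.

\begin{Ex}
If $\chr\FF\neq2$, the tetrad $z_1z_2z_3z_4+z_4z_3z_2z_1$ cannot be built from the variables by linear combinations and the Jordan product $\circ$ \cite{Coh54}. By Theorem~\ref{thm:main}, it can be built by linear combinations and inverses.
\end{Ex}

\begin{Ex}\label{ex:bridge}
Let $\FF=\RR$. The Wheatstone bridge with outer conductances $z_1,\ldots,z_4$ and middle conductance $1$ has effective conductance $r=A/A_{22}$, where
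\[
A=\left[\begin{array}{c|cc}
z_1+z_2&-z_1&-z_2\\ \hline
-z_1&z_1+z_3+1&-1\\
-z_2&-1&z_2+z_4+1
\end{array}\right].
\]
It has a sum-inverse program, but none that is defined at $(1,1,1,1)$. Thus the bound $n\leq3$ in Theorem~\ref{thm:positive}(a) is sharp, even for resistor networks.
\end{Ex}

\begin{Ex}\label{ex:formula}
For every $k$, there is a function of $k^2+2$ variables with an SBR of size $2k+1$ and with $\Phi(r)\geq2^{\Omega(k)}$. Thus the reuse of intermediate results is essential in Theorem~\ref{thm:main}(b).
\end{Ex}

Our starting point is the work of Elsinger, Orzel, and Welters \cite{EOW25} on commuting variables. Following \cite{SW21}, they assemble realizations from sums, products, inverses, and symmetrization. They show that the functions with an SBR form an ample Jordan subalgebra, and that in characteristic two it omits $z_1z_2$. In particular, the commutative analogue of Theorem~\ref{thm:main}(a) is false in that characteristic. Their work suggests asking whether the operations internal to the Jordan algebra already generate it, and at what cost. For commuting scalar variables and $\chr\FF\neq2$ this is immediate, since products reduce to squares and squares to inverses. For noncommuting variables the tetrads stand in the way.

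The closest earlier results belong to Jordan theory. Hua \cite{Hua49} expressed $aba$ by sums and inverses. Zelmanov classified Jordan division algebras and discovered polynomials that turn tetrads into Jordan elements \cite{Zel79,Zel83}, and McCrimmon and Zelmanov extended this theory to all characteristics \cite{MZ88}. Goldstein, Guralnick, Small, and Zelmanov \cite{GGSZ06} described the inversion-invariant additive subgroups of division rings of characteristic other than two. The implication (ii)$\Rightarrow$(iii), without a bound, can be deduced from these works. The implication (i)$\Rightarrow$(ii) is familiar when $\chr\FF\neq2$; see \cite{HMV06,HMS18}. Theorem~\ref{thm:positive}(a) is a short consequence of Cohn's theorem, in the spirit of \cite{McC67}, and the role of rank three in Theorem~\ref{thm:positive}(c) parallels its role in \cite{Mar67,HS84}.

To our knowledge, the bounds in Theorem~\ref{thm:main}(b)--(d) and the statements of Theorem~\ref{thm:positive}(b),(c) are new. The obstacle to such bounds is that a program for a symmetric function passes through nonsymmetric elements, which a sum-inverse program can never produce. We store each of them as a bounded number of traces and perform arithmetic on these traces by fixed identities. The identities come from a short criterion, Theorem~\ref{thm:ample}, which uses no structure theory.

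Further motivation comes from networks and composites. Matrix conductances $a,b$ combine to $a+b$ in parallel and to $(a^{-1}+b^{-1})^{-1}$ in series \cite{AD69}, whereas a general network gives a Schur complement. A related contrast, between laminates and general microstructures, is governed by Jordan products and tetrads in the theory of exact relations \cite{GMS00,Gra18}. Our synthesis uses coefficients of both signs, so it is not a passive synthesis. We also do not know whether Theorem~\ref{thm:main}(c) holds in characteristic two, or whether Theorem~\ref{thm:positive}(a) holds with a polynomial bound on the length.

Sec.~\ref{sec:ample} proves the criterion. Sec.~\ref{sec:programs} develops the arithmetic of traces and proves Theorem~\ref{thm:main}, apart from one implication in characteristic two. Sec.~\ref{sec:positive} proves Theorem~\ref{thm:positive} and verifies the examples. Sec.~\ref{sec:char2} supplies the remaining implication.

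\section{An ampleness criterion for Jordan rings}\label{sec:ample}

In this section, $E$ is any unital ring with involution. A \emph{Jordan subring} is an additive group $J$ of symmetric elements of $E$ such that $1\in J$ and $aba\in J$ for all $a,b\in J$. It contains all powers of its elements. By linearization, it also contains $a\circ b$ and $abh+hba$ for all $a,b,h\in J$.

\begin{Def}
In $\ZZ\langle x,y\rangle$, with the reversal involution, put
\[
c=[x,y],\qquad g=\big[[x^2,y],[x,y]\big].
\]
A polynomial $p\in\ZZ\langle x,y\rangle$ is \textbf{admissible} if it is symmetric and lies in the two-sided ideal generated by $g$.
\end{Def}

The monomial $x^2yxy$ has coefficient $1$ in $g$, so $g$ is nonzero in every characteristic. Also $g^*=-g$, so $g^2$ is admissible. We use the same letters for these polynomials and for their values at symmetric elements $x,y\in E$.

\subsection{Words in two elements and an inverse}

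For $a,b,h\in E$, set $U_ah=aha^*$ and $U_{a,b}h=ahb^*+bha^*$. Then $U_{a,b}=U_{b,a}$ and
\begin{equation}\label{eq:rules}
U_aU_{u,v}=U_{au,av},\qquad U_{a,b}U_{u,v}=U_{au,bv}+U_{bu,av}.
\end{equation}
Part (a) of the next lemma is classical, and its proof is the induction used for Macdonald's theorem \cite{Jac68}.

\begin{lemma}\label{lem:words}
Let $J$ be a Jordan subring of $E$, and let $x,y\in J$. Then $U_uJ\subseteq J$ and $U_{u,v}J\subseteq J$ for all $u,v\in B$ in each of the following cases:
\begin{itemize}
\item[(a)] $B$ is the subring generated by $x,y$;
\item[(b)] $B$ is the subring generated by $x,y,q$, where $q\in J$ is the inverse of an integer polynomial $p$ in $x,y$.
\end{itemize}
\end{lemma}

\begin{proof}
If $u$ is a word in elements of $J$, then $U_uJ\subseteq J$. By expanding sums, it suffices to prove $U_{u,v}J\subseteq J$ for words $u,v$.

(a): A syllable is a maximal power of one letter in a word. We induct on the total number of syllables in $u$ and $v$. If each word has at most one, then $u,v\in J$ and the claim holds. Otherwise, up to interchanging the words or the letters, there are three cases. In each of them the displayed initial powers are syllables.

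If $u=x^ku'$ and $v=x^lv'$ with $k\geq l$, then $U_{u,v}=U_{x^l}U_{x^{k-l}u',v'}$, and the last pair has fewer syllables.

If $u=x^ku'$ and $v=y^lv'$, with $u',v'$ not both empty, then
\[
U_{u,v}=U_{x^k,y^l}U_{u',v'}-U_{y^lu',x^kv'}.
\]
A nonempty $u'$ begins with $y$, and a nonempty $v'$ begins with $x$. Hence both $(u',v')$ and $(y^lu',x^kv')$ have fewer syllables than $(u,v)$.

If $u=x^ku'$ with $u'$ nonempty and $v=1$, then $U_{u,1}=U_{x^k,1}U_{u',1}-U_{u',x^k}$. The pair $(u',1)$ has fewer syllables. The pair $(u',x^k)$ has the same number and is of a kind already treated.

(b): We induct on the total number of letters $q$ in $u$ and $v$, starting from (a). We may assume $u=aqu'$, where $a$ is a word in $x,y$. For $w=v$ and for $w=av$, the operator $U_{qu',w}=U_qU_{u',pw}$ preserves $J$ by induction. Hence so does
\[
U_{u,v}=U_{a,1}U_{qu',v}-U_{qu',av}.\qedhere
\]
\end{proof}

\subsection{Products of two Jordan elements}

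\begin{theorem}\label{thm:ample}
Let $J$ be a Jordan subring of $E$, let $x,y\in J$, and let $p$ be admissible. Suppose that $p(x,y)$ has an inverse $q\in J$, and let $B$ be the subring generated by $x,y,q$. Then the subring generated by $J$ is the additive span $M$ of the products $bh$ with $b\in B$, $h\in J$. Moreover, $J$ is ample in $M$, that is,
\[
T(u)\in J\quad\text{and}\quad uJu^*\subseteq J\qquad\text{for all }u\in M.
\]
\end{theorem}

\begin{proof}
For $a\in\{x,y,q\}$ and $h\in J$, we have $ha=h\circ a-ah\in M$. Hence $M$ is a $B$-subbimodule of $E$, and $E/M$ is a $B$-bimodule. For the same $a$ and for $h,h'\in J$,
\[
a(hh')-(hh')a=(ahh'+h'ha)-(h\circ h')a\in M.
\]
Thus the class $\varepsilon\in E/M$ of any product of two elements of $J$ commutes with all of $B$. In particular,
\begin{equation}\label{eq:central}
(b\varepsilon)b'-b'(b\varepsilon)=[b,b']\varepsilon\qquad(b,b'\in B).
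\end{equation}

Fix $h,h'\in J$, and let $\varepsilon_0,\varepsilon_1,\varepsilon_2$ be the classes of $hh'$, $(x\circ h)h'$, and $(xhx)h'$. Each is the class of a product of two elements of $J$. Since $x^2h-x(x\circ h)+xhx=0$, we have
\[
x^2\varepsilon_0-x\varepsilon_1+\varepsilon_2=0.
\]
We take the commutator with $y$ and then with $c$. By \eqref{eq:central}, this gives
\[
[x^2,y]\varepsilon_0=c\,\varepsilon_1,\qquad\text{and then}\qquad g\,\varepsilon_0=0.
\]
It follows that $bgb'\varepsilon_0=b(g\varepsilon_0)b'=0$ for all $b,b'\in B$. Therefore $p\varepsilon_0=0$, and multiplication by $q$ gives $\varepsilon_0=0$.

We have shown that $JJ\subseteq M$. Since $JB\subseteq M$, it follows that $MM\subseteq M$, which proves the first assertion. Now let $u=\sum_ib_ih_i\in M$ and $h\in J$. By Lemma~\ref{lem:words}(b), $T(u)=\sum_iU_{b_i,1}h_i\in J$. Applying this to another element of $M$, we also obtain
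\[
uhu^*=\sum_iU_{b_i}(h_ihh_i)+T\Big(\sum_{i<j}b_ih_ihh_jb_j^*\Big)\in J.\qedhere
\]
\end{proof}

\section{Removing products from programs}\label{sec:programs}

A \emph{Jordan program} is defined like a program, with the steps $\lambda a+\mu b$, $aba$, and $a^{-1}$. The \emph{depth} of a program of either kind is the length of its longest chain of steps, each of which is an argument of the next. We first pass from programs to Jordan programs, and then to sum-inverse programs. Involutions of $\FF$-algebras are assumed to be $\FF$-linear.

\subsection{Encoding by traces}

If $x,y$ are symmetric and $d$ is arbitrary, then expanding the right side shows that
\begin{equation}\label{eq:decode}
d\,c=T(xdy)-T(dy)x-T(xd)y+T(d)xy.
\end{equation}
Commutator identities of this kind are common in the theory of rings with involution \cite{Her76}. Fix an admissible $p$. Since $g$ lies in the ideal generated by $c$, we can write $p=\sum_ja_jcb_j$ in $\ZZ\langle x,y\rangle$. If $q=p(x,y)^{-1}$ exists, then $d=\sum_j(da_j)c\,b_jq$. Applying \eqref{eq:decode} to each $da_j$ gives an identity
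\begin{equation}\label{eq:code}
d=\sum_{i=1}^tT(u_idv_i)\,w_i.
\end{equation}
Here the number $t$ and the integer polynomials $u_i,v_i,w_i$ in $x,y,q$ depend only on $p$. We call
\[
\kappa(d)=\big(T(u_1dv_1),\ldots,T(u_tdv_t)\big)
\]
the \emph{code} of $d$.

\begin{proposition}\label{prop:simulate}
For each admissible $p$ there is a constant $C_p$ with the following property. Let $P$ be a program of length $s$ and depth $\delta$, in which steps $a\mapsto a^*$ are also allowed. Then there is a Jordan program $P'$, with two additional inputs $x,y$, of length at most $C_p(s+1)$ and depth at most $C_p(\delta+1)$, such that the statements below hold in every $\FF$-algebra with involution, whenever all inputs are symmetric, $P$ is defined, and $p(x,y)$ is invertible.
\begin{itemize}
\item[(a)] $P'$ is defined and computes the codes of all arguments and results of the steps of $P$.
\item[(b)] $P'$ inverts only $p(x,y)$ and the elements $dd^*$ for which $P$ inverts $d$.
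\item[(c)] Given $\kappa(d)$ and a symmetric element $h$, each of $T(d)$ and $dhd^*$ can be computed in at most $C_p$ further steps, with no inversion.
\end{itemize}
\end{proposition}

\begin{proof}
The polynomial $p$ is an integer combination of palindromic words and of elements $T(w)$ with $w$ a word. By Lemma~\ref{lem:words}(a), it lies in the Jordan subring generated by $x,y$. So $P'$ can begin by computing $p$ and $q=p^{-1}$ in a bounded number of steps.

Consider the ring
\[
E=\ZZ\langle x,y,q,h,h_1,\ldots,h_t,h_1',\ldots,h_t'\rangle/(pq-1,\ qp-1),
\]
with the involution that fixes the generators. Let $J$ be the Jordan subring they generate. By Theorem~\ref{thm:ample}, $J$ is ample in all of $E$. Put $a=\sum_ih_iw_i$ and $a'=\sum_ih_i'w_i$. Then $J$ contains
\begin{equation}\label{eq:gadgets}
T(a),\quad aa^*,\quad aha^*,\quad\text{and the entries of}\quad
\kappa(h),\ \kappa(a^*),\ \kappa(aa'),\ \kappa(a^*h).
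\end{equation}
For each of these finitely many elements, fix an inversion-free Jordan program with integer coefficients that computes it from the generators. The resulting identities persist when the generators are replaced by symmetric elements of any ring with involution, subject to $q=p^{-1}$. If we replace $(h_i)$ by $\kappa(d)$ and $(h_i')$ by $\kappa(d')$, then \eqref{eq:code} shows that $a$ and $a'$ become $d$ and $d'$.

We now follow $P$ step by step. The codes of $1$ and of the at most $2s$ inputs that are used come from the programs for $\kappa(h)$. Linear combinations are formed entry by entry. For $d^*$ and $dd'$ we use the programs for $\kappa(a^*)$ and $\kappa(aa')$. For $d^{-1}$ we compute $dd^*$, invert it, and use the programs for $\kappa(a^*h)$ with $h=(dd^*)^{-1}$. This is correct because $d^{-1}=d^*(dd^*)^{-1}$.

Each step of $P$ has been replaced by a bounded number of steps, which depend only on $x,y,q$ and the codes of its arguments. This gives the bounds, (a), and (b). Part (c) comes from the programs for $T(a)$ and $aha^*$ in \eqref{eq:gadgets}.
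\end{proof}

\subsection{Inverses, products, and trees}

\begin{lemma}\label{lem:hua}
In a division algebra, each step $aba$ of a Jordan program with given input values can be replaced by at most seven sum-inverse steps.
\end{lemma}

\begin{proof}
If $ab\in\{0,1\}$, then $aba\in\{0,a\}$. Otherwise, use Hua's identity
\[
aba=a-\big(a^{-1}+(b^{-1}-a)^{-1}\big)^{-1}.\qedhere
\]
\end{proof}

The next statement is a counterpart of Hua's identity for the ordinary product. It requires no involution.

\begin{corollary}\label{cor:product}
There is an absolute constant $C$ with the following property. Let $D$ be a division algebra of any characteristic, and let $x,y\in D$ satisfy $g(x,y)\neq0$. Then, for all $u,v\in D$, the product $uv$ has a sum-inverse program of length at most $C$ with the inputs $u,v,x,y,xy$.
\end{corollary}

\begin{proof}
Give $E=D\times D^{\mathrm{op}}$ the involution $(a,b)^*=(b,a)$. The map $a\mapsto\bar a=(a,a)$ identifies $D$ with the symmetric elements of $E$ and respects all steps of Jordan programs. For $p=g^2$, the element $p(\bar x,\bar y)=(g^2,g^2)$ is invertible. Also $c\neq0$, and
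\[
e=(\overline{xy}-\bar y\bar x)(\bar x\bar y-\bar y\bar x)^{-1}=(c,0)(c,-c)^{-1}=(1,0).
\]
Hence $\overline{uv}=T(e\bar u\bar v)$ is the trace of the result of a fixed program with symmetric inputs. Apply Proposition~\ref{prop:simulate} in $E$ and then Lemma~\ref{lem:hua} in $D$.
\end{proof}

\begin{lemma}\label{lem:tree}
Every $r\in\D$ with a sum-inverse program has a tree realization.
\end{lemma}

\begin{proof}
We check that the sum and inverse constructions of \cite[Sec.~2]{EOW25} preserve trees. Call the first vertex the root. The functions $0,1,z_i$ are realized on a single vertex. To realize a sum, identify the two roots and add their diagonal entries.

Let $A$ be a tree realization of $r$, and let $\lambda\neq0$. Let $S$ be diagonal, with entry $1$ at the vertices at even distance from the root and $\lambda^{-1}$ at the others. Then $\lambda SAS$ is a tree realization of $\lambda r$.

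Finally, if $r\neq0$, then $A$ is invertible and $(A^{-1})_{11}=r^{-1}$. Attach a new root, with diagonal entry $0$, to the old one. This realizes $-r^{-1}$, and we rescale by $-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, apart from one implication}

We use two results of Hrube\v{s} and Wigderson \cite{HW15}. The second is needed only for Example~\ref{ex:formula}.
\begin{itemize}
\item[(H1)] A noncommutative rational function with a formula of length $s$ has a formula of depth $O(\log(s+2))$.
\item[(H2)] Every formula for an entry of the inverse of a $k\times k$ matrix of distinct noncommuting indeterminates has length $2^{\Omega(k)}$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:main}, except {\upshape(i)}$\Rightarrow${\upshape(iii)} in characteristic two]
Take $x=z_1$, $y=z_2$, and $p=g^2$. Then $p$ is invertible in $\D$, and $C_p$ is an absolute constant.

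(b): Let $A=[a_{ij}]$ be an SBR of $r$ of size $m$. Let $\xi\in\D^m$ be the column with first entry $1$ and remaining entries $-A_{22}^{-1}A_{21}$. Then $A\xi=(r,0,\ldots,0)^T$ and $a_{ij}=a_{ji}=a_{ij}^*$, so
\[
r=\sum_{i,j}\xi_i^*a_{ij}\xi_j=\sum_i\xi_i^*a_{ii}\xi_i+T(d),\qquad d=\sum_{i<j}\xi_i^*a_{ij}\xi_j.
\]
Forming the entries of $A$ takes $O(nm^2)$ linear steps. Gaussian elimination over $\D$, followed by $O(m^2)$ steps that include the involution, produces $d$ and all $\xi_i^*$ in $O(m^3)$ further steps. Proposition~\ref{prop:simulate} gives their codes, and its part (c) then gives $T(d)$ and the terms $\xi_i^*a_{ii}\xi_i$. Lemma~\ref{lem:hua} finishes the proof.

(c): Here $r=\frac12T(r)$. Apply Proposition~\ref{prop:simulate} and Lemma~\ref{lem:hua} to a shortest program for $r$. This gives the first bound, the case $L(r)=0$ being trivial. Applied to a formula supplied by (H1), they give a sum-inverse program of depth $\delta=O(\log(\Phi(r)+2))$. It unfolds into a formula of length at most $2^\delta$.

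(d): Replace each product in a shortest program for $r$ by means of Corollary~\ref{cor:product}.

(a): Lemma~\ref{lem:tree} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(ii) is trivial. Part (b) gives (ii)$\Rightarrow$(iii). Linear combinations and inverses preserve symmetry, which gives (iii)$\Rightarrow$(i). If $\chr\FF\neq2$, then part (c) gives (i)$\Rightarrow$(iii).
\end{proof}

\section{Synthesis on positive definite matrices}\label{sec:positive}

In this section $\FF=\RR$, except in the verification of Example~\ref{ex:formula}. We use the following standard facts.
\begin{itemize}
\item[(F1)] A program that is defined at some tuple of matrices is defined in $\D$. Two programs with the same result in $\D$ agree at every tuple of matrices where both are defined \cite{Coh06,KV12}.
\item[(F2)] The symmetric elements of a free real algebra on ordered generators $a_1,a_2,\ldots$ are generated, as a unital Jordan algebra, by the $a_i$ and the tetrads $T(a_ia_ja_ka_l)$ with $i<j<k<l$ \cite{Coh54}.
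\item[(F3)] A unital Jordan algebra of real symmetric matrices is a direct sum of simple ideals. A summand of rank one is $\RR$, and a summand of rank two is a spin factor. A summand of rank $k\geq3$ contains a copy, with the same unit, of the algebra $\Sym_k$ of real symmetric $k\times k$ matrices \cite{JNW34,HS84}.
\end{itemize}
We realize the spin factors as $\V_N=\operatorname{span}\{I,e_1,\ldots,e_N\}$. Here the $e_i$ are the generators of the Clifford algebra, with $e_i^2=I$ and $e_ie_j=-e_je_i$ for $i\neq j$, acting in its regular representation. They are symmetric matrices, and their ordered products are linearly independent.

\subsection{Positive programs}

\begin{lemma}\label{lem:positive}
Suppose that a Jordan program of length $s$ is positive on a nonempty set $\Omega$ of tuples of positive definite matrices. Then its result has a sum-inverse program of length $O(s)$ that is positive on $\Omega$.
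\end{lemma}

\begin{proof}
We store each quantity as a difference of two computed quantities that are positive definite on $\Omega$. For a quantity $a$ that is itself positive definite, use $a=(a+1)-1$. This covers $1$, the inputs, and the results of the inversions. For a linear combination, collect the terms by sign and add $1$ to both parts.

If $u$ is positive definite on $\Omega$, then
\[
u^2=\big(u^{-1}-(u+1)^{-1}\big)^{-1}-u,
\]
and all three inverted quantities are positive definite on $\Omega$. Since $u\circ v=(u+v)^2-u^2-v^2$, the Jordan product of two stored quantities is a fixed linear combination of such squares. Finally, $a^2=\frac12a\circ a$ and $2aba=a\circ(a\circ b)-a^2\circ b$. The new program is defined in $\D$ by (F1), and the same identities show that its result there is unchanged.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $K$ be a Jordan algebra of real symmetric matrices that contains $I$ and whose simple summands all have rank at least three. Then there are positive definite $x,y\in K$ and an admissible $p$ such that $p(x,y)$ is positive definite.
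\end{lemma}

\begin{proof}
By (F3), $K$ has a unital subalgebra $K_0\cong\bigoplus_j\Sym_{k_j}$. Let the $j$th component of $x$ be $\operatorname{diag}(t_j+1,\ldots,t_j+k_j)$, with the $t_j\geq0$ chosen so that all these diagonal entries are distinct. Let the $j$th component of $y$ be tridiagonal, with $2$ on the diagonal and $1$ next to it. Both elements have positive spectrum. They generate $K_0$: polynomials in $x$ give the diagonal matrix units, and these extract the symmetric off-diagonal units from $y$.

We have $[[a,b],h]=a\circ(b\circ h)-b\circ(a\circ h)$. Hence, by the Jacobi identity, $[g,x]$ is a Jordan polynomial in $x,y$. It therefore lies in $K_0$ and can be computed in each summand $\Sym_{k_j}$. There the $(1,3)$ entry of $g$ is $(2t_j+3)-(2t_j+5)=-2$, and that of $[g,x]$ is $-4$. Thus $[g,x]$ lies in no proper ideal of $K_0$.

Now regard $x,y$ as the given matrices in $K$. Let $W$ be the common kernel of the matrices $gw$, where $w$ ranges over all words in $x,y$. This space is invariant under $x$ and $y$, and $g$ vanishes on it. Restriction to $W$ is thus a Jordan homomorphism on $K_0$ that kills $[g,x]$. It must kill $I$, so $W=0$. Finitely many words $w$ already give the common kernel $0$, and we take $p=\sum_ww^*g^*gw$ over these words.
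\end{proof}

\subsection{The obstruction in ranks one and two}

\begin{lemma}\label{lem:spin}
Suppose that the unital Jordan algebra $K$ generated by a tuple $X$ of real symmetric matrices has a unital Jordan homomorphism $\pi$ into $\V_N$. Then a sum-inverse program defined at $X$ is defined on a neighborhood of $\pi(X)$ in $\V_N^n$, and its values there lie in $\V_N$.
\end{lemma}

\begin{proof}
The inverse of a matrix $a$ is $f(a)$ for a real polynomial $f$, and $\pi$ preserves the relation $af(a)=I$. So $K$ and $\V_N$ contain the inverses of their invertible elements, and $\pi$ preserves inverses. By induction on the steps, the program is defined at $\pi(X)$. The set on which it is defined is open, and on $\V_N^n$ every step has its result in $\V_N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:positive}}

\begin{proof}
(a): Let $d_1,\ldots,d_l$ be the elements inverted by the given program, in order. Put $p_j=d_jd_j^*$ and $q_j=p_j^{-1}$, and let $R_j$ be the subalgebra of $\D$ generated by $z,q_1,\ldots,q_j$. Since $d_j^{-1}=d_j^*q_j$, we have $d_j,p_j\in R_{j-1}$ and $r\in R_l$.

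We claim that every symmetric element of $R_j$ has a Jordan program that is positive on $\Omega$. For $j=0$, this is (F2), as there are no tetrads in at most three generators. Suppose that it holds for $j-1$. Then $p_j$ has such a program. By (F1), its value at $X\in\Omega$ is $d_j(X)d_j(X)^T$, which is positive definite. So $q_j$ has such a program as well.

By averaging, a symmetric element of $R_j$ is the image of a symmetric polynomial in the generators $z,q_1,\ldots,q_j$. By (F2), it remains to treat the tetrads $T(a_1a_2a_3q_j)$ with $a_1,a_2,a_3\in R_{j-1}$. For these,
\[
T(a_1a_2a_3q_j)=q_j\,T(p_ja_1a_2a_3)\,q_j,
\]
and the middle factor is a symmetric element of $R_{j-1}$. This proves the claim, and Lemma~\ref{lem:positive} gives (a).

(b): Apply Lemma~\ref{lem:pair} to the block diagonal algebra $\Sym_3\oplus\Sym_4\oplus\Sym_5$. Its blocks give positive definite pairs $(x_k,y_k)$ for $k=3,4,5$, and a single admissible $p$ that is positive definite at all three. Every $k\geq3$ is a sum of numbers from $\{3,4,5\}$, so direct sums give such pairs for all $k\geq3$, with the same $p$.

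Apply Proposition~\ref{prop:simulate} to the given program, with two new indeterminates as $x,y$. We obtain a Jordan program of length $O(s)$ for $r=\frac12T(r)$. The same proposition applies in the algebra of real $k\times k$ matrices with the transpose. By its part (b), the program is positive at $(X,x_k,y_k)$. Now use Lemma~\ref{lem:positive}. (If $\Omega$ has no tuple of size at least three, the assertion is Theorem~\ref{thm:main}(c).)

(c): Let $K$ be the unital Jordan algebra generated by $X$. If all its summands have rank at least three, choose $x,y,p$ by Lemma~\ref{lem:pair}. The matrices $x,y$ are the values at $X$ of two Jordan polynomials in $z$. Compute these polynomials first, and use them as the additional inputs in Proposition~\ref{prop:simulate}. Their value under $p$ is nonzero in $\D$, since it is invertible at $X$. The argument for (b) now gives a sum-inverse program that is positive at $X$, with the stated bound.

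If $K$ has a summand of rank one or two, then projection onto it gives a unital Jordan homomorphism $\pi:K\to\V_N$ for some $N\geq4$. Suppose that $r=T(z_1z_2z_3z_4)$ had a sum-inverse program defined at $X$. By Lemma~\ref{lem:spin} and (F1), $r$ would map a nonempty open subset of $\V_N^n$ into $\V_N$. Being a polynomial, it would map all of $\V_N^n$ into $\V_N$. But $T(e_1e_2e_3e_4)=2e_1e_2e_3e_4\notin\V_N$.
\end{proof}

\subsection{Verifying Examples \ref{ex:bridge} and \ref{ex:formula}}\label{sec:examples}

\begin{proof}[Verification of Example \ref{ex:bridge}]
Suppose that a sum-inverse program for $r$ is defined at $(1,1,1,1)$. By Lemma~\ref{lem:spin} and (F1), $r(I+te_1,\ldots,I+te_4)\in\V_4$ for small real $t$. We show that the coefficient of $t^4$ has a nonzero component along $e_1e_2e_3e_4$.

The coefficient of $z_i$ in $A$ is $\beta_i\beta_i^T$, where
\[
\beta_1=(1,-1,0)^T,\quad\beta_2=(1,0,-1)^T,\quad\beta_3=(0,1,0)^T,\quad\beta_4=(0,0,1)^T.
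\]
At $z=(1,1,1,1)$, put
\[
G=0\oplus A_{22}^{-1}=0\oplus\frac18\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
\xi=\begin{bmatrix}1\\-A_{22}^{-1}A_{21}\end{bmatrix}=\Big(1,\frac12,\frac12\Big)^T.
\]
A small perturbation $\Delta$ of $A$ changes the Schur complement by $\xi^T\Delta(I+G\Delta)^{-1}\xi$. We have $\beta_i^T\xi=\frac12$ for all $i$. The numbers $\gamma_{ij}=\gamma_{ji}=\beta_i^TG\beta_j$ satisfy
\[
\gamma_{12}=\gamma_{34}=\tfrac18,\qquad\gamma_{13}=\gamma_{24}=-\tfrac38,\qquad\gamma_{14}=\gamma_{23}=-\tfrac18.
\]
The component in question is therefore
\[
-\frac14\sum\operatorname{sgn}(i,j,k,l)\,\gamma_{ij}\gamma_{jk}\gamma_{kl}
=-\sum\operatorname{sgn}(1,j,k,l)\,\gamma_{1j}^2\gamma_{1l},
\]
where the sums run over the permutations of $(1,2,3,4)$ and of $(2,3,4)$, respectively. The equality holds because the terms on the left are invariant under the Klein four-group. Up to sign, the right side is the Vandermonde determinant of the distinct numbers $\gamma_{12},\gamma_{13},\gamma_{14}$. It is nonzero, a contradiction.
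\end{proof}

\begin{proof}[Verification of Example \ref{ex:formula}]
Let $Z$ be a $k\times k$ matrix of distinct indeterminates, and let $x,y$ be two more. Put $d=(Z^{-1})_{11}$, and let $v\in\FF^k$ be the first standard basis vector. For $a\in\{1,x\}$ and $b\in\{1,y\}$, the pencil
\[
\left[\begin{array}{c|cc}
0&av^T&bv^T\\ \hline
av&0&-Z^T\\
bv&-Z&0
\end{array}\right]
\]
is an SBR of $T(adb)$ of size $2k+1$. By \eqref{eq:decode}, $\Phi(d)$ is at most a constant plus the sum of the four numbers $\Phi(T(adb))$. By (H2), one of them is at least $2^{\Omega(k)}$.
\end{proof}

\section{End of the proof of Theorem \ref{thm:main}}\label{sec:char2}

It remains to prove (i)$\Rightarrow$(iii) in characteristic two, where a symmetric element need not be a trace. Sinha Babu and Welters \cite{SBW26} treated the commutative realization problem by means of partial derivatives. We use noncommutative derivatives to show that in $\D$ there is no obstruction.

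\begin{lemma}\label{lem:hull}
Over any field, every symmetric $r\in\D$ is a finite sum
\[
r=T(d)+\sum_\alpha u_\alpha\ell_\alpha u_\alpha^*,
\]
where $d,u_\alpha\in\D$ and each $\ell_\alpha$ is an $\FF$-linear combination of $1,z_1,\ldots,z_n$.
\end{lemma}

\begin{proof}
Make $W=\D\otimes_\FF\D$ a $\D$-bimodule by $a(u\otimes v)b=au\otimes vb$. Define $\FF$-linear maps by
\[
(u\otimes v)^\dagger=v^*\otimes u^*,\qquad
\iota_i(u\otimes v)=uz_i\otimes v-u\otimes z_iv,\qquad
\mu(u\otimes v)=uv.
\]
Then $\iota_i$ is a bimodule map, $\iota_i(w)^\dagger=-\iota_i(w^\dagger)$, $\mu\iota_i=0$, and $\mu(w^\dagger)=\mu(w)^*$. Let $(u_\alpha)$ be an $\FF$-basis of $\D$. The map $\dagger$ permutes the basis $(u_\alpha\otimes u_\beta^*)$ of $W$ by interchanging the indices. Hence every element fixed by $\dagger$ is a finite sum
\begin{equation}\label{eq:fixed}
w+w^\dagger+\sum_\alpha\lambda_\alpha u_\alpha\otimes u_\alpha^*,\qquad w\in W,\ \lambda_\alpha\in\FF.
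\end{equation}

The skew field $\D$ is the universal localization of $\FF\langle z\rangle$ at its full matrices \cite{Coh06}. It follows that an $\FF$-derivation $\D\to W$ may be prescribed arbitrarily on the variables, and that it is determined by these values. Indeed, a square matrix over the square-zero extension $\D\oplus W$ is invertible whenever its image over $\D$ is invertible. Let $\partial_i$ be the derivation with $\partial_iz_j=\delta_{ij}\,1\otimes1$. For all $a\in\D$,
\[
(\partial_i(a^*))^\dagger=\partial_ia,\qquad a\otimes1-1\otimes a=\sum_i\iota_i(\partial_ia),
\]
because in each equation the two sides are derivations that agree on the variables.

Now let $r^*=r$. By the first equation and \eqref{eq:fixed}, we can write $\partial_ir=w_i+w_i^\dagger+\sum_\alpha\lambda_{i\alpha}u_\alpha\otimes u_\alpha^*$ for $i=1,\ldots,n$. Put
\[
\omega=r\otimes1-\sum_i\iota_i(w_i)-\sum_{i,\alpha}\lambda_{i\alpha}u_\alpha z_i\otimes u_\alpha^*.
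\]
The second equation gives
\[
\omega-\omega^\dagger=r\otimes1-1\otimes r-\sum_i\iota_i(\partial_ir)=0.
\]
Thus $\omega=w_0+w_0^\dagger+\sum_\alpha\lambda_{0\alpha}u_\alpha\otimes u_\alpha^*$ by \eqref{eq:fixed}. Applying $\mu$ to both expressions for $\omega$, we obtain
\[
r=T(\mu(w_0))+\sum_\alpha u_\alpha\Big(\lambda_{0\alpha}+\sum_{i=1}^n\lambda_{i\alpha}z_i\Big)u_\alpha^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\upshape(i)}$\Rightarrow${\upshape(iii)} in Theorem \ref{thm:main}{\upshape(a)}]
Write $r$ as in Lemma~\ref{lem:hull}, and choose a program that computes $d$ and the finitely many $u_\alpha$ that occur. Proposition~\ref{prop:simulate}, with $x=z_1$, $y=z_2$, and $p=g^2$, gives a Jordan program for $T(d)$ and for each $u_\alpha\ell_\alpha u_\alpha^*$, and hence for $r$. Lemma~\ref{lem:hua} turns it into a sum-inverse program.
\end{proof}

\end{document}
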